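\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\fr}{^{\mathrm f}}
\newcommand{\frakA}{\mathfrak{A}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\bbM}{\mathbb{M}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
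\title{Eigenvalue Rigidity for Block Matrices of the Mar\v{c}enko--Pastur Type under Four Moments, without Regularity of the Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\allowdisplaybreaks

\begin{abstract}
Let $\bW=\bB+n^{-1}\sum_{j\le p}A_j\otimes\bx_j\bx_j^*$, where $\bB$ and the $k\times k$ weights $A_j$ are arbitrary non-random Hermitian matrices. The vectors $\bx_j\in\bbC^n$ are independent and isotropic. Their quadratic forms obey a variance bound that holds, for example, for independent standardized entries with bounded fourth moments. The case $k=1$ is the model of Mar\v{c}enko and Pastur. We prove that, for fixed $k$ and with high probability, the empirical spectral distribution of $\bW$ is within Kolmogorov distance $O(\log n/n)$ of the law defined by the finite-$n$ master equation. The constant is polynomial in $k$ and does not depend on $p$, on $\bB$ or on the weights. No norm bound, no regularity of the density and no stability of the equation is assumed. In this generality the order $\log n/n$ is optimal. The same rate, and an averaged local law on the whole upper half-plane, follow for every fixed self-adjoint polynomial in deterministic matrices and weighted sample covariance matrices of such vectors. The rate also holds for the associated regularized Fisher matrices, and for fixed self-adjoint polynomials in GUE or GOE matrices.

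\medskip
\noindent{\bf Keywords}: Random Matrix Theory, Mar\v{c}enko--Pastur distribution, rigidity, rate of convergence, free probability.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\bx_1,\dots,\bx_p$ be independent random vectors in $\bbC^n$, and let $\bX$ be the $p\times n$ matrix with rows $\bx_j^*$. We study the $kn\times kn$ matrix
\begin{equation}\label{eq:model}
\bW=\bB+\frac1n\sum_{j=1}^pA_j\otimes\bx_j\bx_j^*
\end{equation}
under the following conditions.
\begin{itemize}
\item[\textbf{C1}] The $k\times k$ matrices $A_1,\dots,A_p$ and the $kn\times kn$ matrix $\bB$ are Hermitian and non-random.
\item[\textbf{C2}] For every $j$ we have $\bbE\bx_j\bx_j^*=I_n$. There is a number $\kappa\ge1$ such that
\[
\bbE\,|\bx_j^*T\bx_j-\Tr T|^2\le\kappa\Tr T^*T
\]
for every $j$ and every complex $n\times n$ matrix $T$.
\end{itemize}
If the entries of $\bX$ are independent with mean $0$, variance $1$ and fourth moment at most $\mu_4$, then \textbf{C2} holds with $\kappa=\mu_4+1$.

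For $k=1$ we have $\bW=\bB+n^{-1}\bX^*\bA\bX$ with $\bA$ real and diagonal. This is the matrix of \citet{MP} and \citet{SB}. Matrix weights are needed as soon as several covariance structures interact. As Section~\ref{sec:poly} shows, \eqref{eq:model} governs the eigenvalues of regularized covariance matrices of mixtures, and of any self-adjoint polynomial in sample covariance matrices and deterministic matrices. For the global spectra of block and mixture models, see \citet{ROBS} and \citet{BGC}.

Write $F^{\bW}$ for the empirical distribution function of the eigenvalues of $\bW$. For a $kn\times kn$ matrix $T$, let $\av T$ be the $k\times k$ matrix formed by the normalized traces of its $n\times n$ blocks. We identify a $k\times k$ matrix $Z$ with $Z\otimes I_n$. Let $\bbH_k$ be the set of such matrices for which $\Im Z=(Z-Z^*)/2i$ is positive definite. For $Z\in\bbH_k$, the master equation
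\begin{equation}\label{eq:master}
M=\Big\langle\Big(\bB-Z+\frac1n\sum_{j=1}^pA_j(I+MA_j)^{-1}\Big)^{-1}\Big\rangle
\end{equation}
has exactly one solution $M=M(Z)$ in $\bbH_k$ (Lemma~\ref{lem:master}). The normalized trace of $M(zI)$ is the Stieltjes transform of a distribution function $F_n$, the deterministic approximation of $F^{\bW}$.

For $k=1$, the density, atoms, support and edges of such laws were analysed by \citet{Li}, following the treatment of $\bB=0$ by \citet{SC}. One motivation for that analysis is inference with regularized covariance matrices \citep{EKK,LAPPW}. Another is that the available rigidity theorems take the shape of the law as a hypothesis. \citet{Li} proves square-root behavior at a class of edges and also exhibits edges outside that class. This raises the question that we address: how much must be known about $F_n$ before one can say that the eigenvalues follow it closely?

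For the standard Mar\v{c}enko--Pastur law, the rate $1/n$ is known up to subpolynomial factors \citep{GT,PY}. For a general population, \citet{BHZ} obtained the rate $n^{-1/2}$ for the expected distribution, and \citet{KY} proved optimal local laws on regular parts of the spectrum. The recent extensions to vectors with concentrated quadratic forms \citep{FMPW,MM} are also stated on regular domains. Unequal covariances are treated, under further assumptions, in a recent preprint \citep{Pre}. Rigidity from general initial data, up to powers of $\log n$, is known for Dyson Brownian motion \citep{HL}, where the equation is scalar.

Less is known when the equation is matrix-valued. \citet{AEKN} locate the spectrum of general Kronecker matrices, but not on the optimal scale. Optimal local laws for polynomials in Wigner matrices are known for the anticommutator \citep{And15} and near the extreme edges of quadratic polynomials \citep{FKN}. They are known in the bulk if the solution of the equation is bounded and stable \citep{EKN}, which has to be checked for the polynomial at hand. For an arbitrary self-adjoint polynomial in GUE matrices, \citet{BM} bound the Kolmogorov distance of the mean eigenvalue distribution by a small negative power of $n$ that depends on the degree.

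We show that nothing needs to be known about $F_n$. Under \textbf{C1} and \textbf{C2}, for fixed $k$ and $\kappa$,
\[
\sup_{x\in\bbR}|F^{\bW}(x)-F_n(x)|=O(\log n/n)
\]
with high probability, uniformly in $p$, $\bB$ and the $A_j$. Cusps, hard edges, atoms and unstable points of \eqref{eq:master} are all allowed. To our knowledge, no bound of order $n^{-1+o(1)}$ was available for \eqref{eq:model}, or for general polynomials, without a hypothesis on the equation. The result concerns the counting function. It permits $O(\log n)$ eigenvalues in a gap of $F_n$, and it does not describe fluctuations at an edge.

The proof has two main ingredients. First, the number of negative eigenvalues is invariant under congruence, so the imaginary part of the spectral parameter may be any positive definite $k\times k$ matrix. We choose it to be nearly proportional to $(\Im M)^{-1}$. Such a choice exists by a variational argument modelled on operator scaling \citep{Gur}; \citet{MaS} relate that theory to Fuglede--Kadison determinants. Second, we add the observations one at a time while the spectral parameter follows a characteristic. In a trace norm that changes along the characteristic, the linearized evolution of the error is a contraction up to summable terms. This takes the place of a stability assumption.

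Adding rank-one terms and solving by characteristics is the original method of \citet{MP}. Characteristics were used for local laws by \citet{HL} and \citet{vSW}, and a spectral parameter that moves with each rank-one update appears in \citet{BSS}. Polynomials are reduced to \eqref{eq:model} by the linearization idea of \citet{HT} and \citet{And13}.

Section~\ref{sec:prelim} sets up the deterministic model and some identities. Section~\ref{sec:rate} states and proves the main theorem. Section~\ref{sec:poly} treats polynomials and Fisher-type matrices, and Section~\ref{sec:sharp} discusses sharpness.

\section{Preliminary results}\label{sec:prelim}

Let $\bbM_k$ be the space of complex $k\times k$ matrices, with unnormalized trace $\tr$. The operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$.

We realize $F_n$ as the law of an operator, the free deterministic equivalent of \citet{SV}. Let $(\frakA,\tau)$ be a von Neumann algebra with a faithful normal tracial state. We require it to contain $\bbM_n$ as a unital subalgebra, together with free Poisson elements $\pi_1,\dots,\pi_p$ whose free cumulants all equal $1/n$, such that $\bbM_n,\pi_1,\dots,\pi_p$ are free. Put
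\[
\bW\fr=\bB+\sum_{j=1}^pA_j\otimes\pi_j\in\bbM_k\otimes\frakA .
\]
On $\bbM_k\otimes\frakA$ define $\av{\cdot}=\mathrm{id}\otimes\tau$ and $\Tr=n\tr\av{\cdot}$. On $kn\times kn$ matrices these are the earlier bracket and the usual trace. For self-adjoint $T$, let
\[
N(T)=\Tr\mathbf 1_{(-\infty,0]}(T).
\]
If $Z\in\bbH_k$, $\eta=\Im Z$ and $G=(T-Z)^{-1}$, then
\begin{equation}\label{eq:ward}
\Im G=G\eta G^*=G^*\eta G,\qquad \|\eta^{1/2}G\eta^{1/2}\|\le1,\qquad 0\prec\Im\av G\preceq\eta^{-1}.
\end{equation}

For $M\in\bbH_k$ the matrix $I+MA_j$ is invertible. Indeed, if $v=-MA_jv$, then $(A_jv)^*M(A_jv)=-v^*A_jv$ is real, so $A_jv=0$ and $v=0$. Set
\[
w_j(M)=A_j(I+MA_j)^{-1}=(I+A_jM)^{-1}A_j .
\]
We have $I+M'A_j=\big(I+(M'-M)w_j(M)\big)(I+MA_j)$. Hence, whenever both values of $w_j$ are defined,
\begin{equation}\label{eq:w}
\begin{gathered}
w_j(M')=w_j(M)\big(I+(M'-M)w_j(M)\big)^{-1},\\
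w_j(M)-w_j(M')=w_j(M)(M'-M)w_j(M').
\end{gathered}
\end{equation}
Since $w_j(M^*)=w_j(M)^*$, the second identity gives
\begin{equation}\label{eq:imw}
-\Im w_j(M)=w_j(M)(\Im M)w_j(M)^*=w_j(M)^*(\Im M)w_j(M).
\end{equation}

\begin{lemma}\label{lem:master}
For $Z\in\bbH_k$, the matrix $M(Z)=\av{(\bW\fr-Z)^{-1}}$ is the unique solution of \eqref{eq:master} in $\bbH_k$. In particular, $knF_n(x)=N(\bW\fr-x)$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:R}, the $\bbM_k$-valued $R$-transform of $\sum_jA_j\otimes\pi_j$ is $X\mapsto n^{-1}\sum_jw_j(-X)$, and $M(Z)$ solves \eqref{eq:master} when $\|Z^{-1}\|$ is small. By \eqref{eq:ward} and \eqref{eq:imw}, both sides are analytic on $\bbH_k$. So the equation holds throughout $\bbH_k$.

Let $M_1,M_2$ be solutions. Put $\rho_i=\Im M_i$, and let $G_i$ be the corresponding inverse in \eqref{eq:master}. By \eqref{eq:w},
\[
M_1-M_2=\frac1n\sum_j\av{G_1w_j(M_1)(M_1-M_2)w_j(M_2)G_2}.
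\]
By \eqref{eq:ward} and \eqref{eq:imw},
\[
\frac1n\sum_j\av{G_1w_j(M_1)\rho_1w_j(M_1)^*G_1^*}\prec\rho_1,\qquad
\frac1n\sum_j\av{G_2^*w_j(M_2)^*\rho_2w_j(M_2)G_2}\prec\rho_2 .
\]
If $\theta=\|\rho_1^{-1/2}(M_1-M_2)\rho_2^{-1/2}\|$ were positive, the Cauchy--Schwarz inequality would now give $\theta<\theta$.
\end{proof}

If $U\in\bbM_k\otimes\frakA$ has negative and invertible imaginary part, its spectrum lies in the open lower half-plane. We then define $\ell(U)=\Tr\log U$ with the principal logarithm. Its differential is $\Tr(U^{-1}dU)$. For positive invertible $S$, differentiating along $S^\theta US^\theta$ gives
\begin{equation}\label{eq:congr}
\ell(SUS)=\ell(U)+2\Tr\log S .
\end{equation}
Let $g_j(M)$ be the continuous branch of $\log\det(I+MA_j)$ on the convex set $\bbH_k\cup\{0\}$ with $g_j(0)=0$. Following the segment from $M$ to $M'$, we find
\begin{equation}\label{eq:g}
g_j(M')-g_j(M)=\tr\log\big(I+(M'-M)w_j(M)\big)\quad\text{if }\|(M'-M)w_j(M)\|<1 .
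\end{equation}

\begin{lemma}\label{lem:log}
Let $Z\in\bbH_k$, $M=M(Z)$ and $Z_0=Z-n^{-1}\sum_jw_j(M)$. Then
\begin{equation}\label{eq:logfree}
\ell(\bW\fr-Z)=\ell(\bB-Z_0)+\sum_{j=1}^p\big\{g_j(M)-\tr(Mw_j(M))\big\}.
\end{equation}
Moreover, if $T$ is a Hermitian $kn\times kn$ matrix, $\bx\in\bbC^n$ and $Y=n^{-1/2}I_k\otimes\bx$, then
\begin{equation}\label{eq:logstep}
\ell(T+YA_jY^*-Z)-\ell(T-Z)=g_j\big(Y^*(T-Z)^{-1}Y\big).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:master}, $d\ell(\bB-Z_0)=-n\tr(M\,dZ)+\sum_j\tr(M\,dw_j)$. Also $dg_j=\tr(w_j\,dM)$. So both sides of \eqref{eq:logfree} have differential $-n\tr(M\,dZ)$. The two sides of \eqref{eq:logstep} are continuous in $Z$ and have the same exponential. In each case the difference of the two sides is therefore constant on $\bbH_k$. It tends to $0$ along $Z=iyI$ as $y\to\infty$.
\end{proof}

The next lemma recovers the counting function from a single spectral parameter.

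\begin{lemma}\label{lem:smooth}
Let $T\in\bbM_k\otimes\frakA$ be self-adjoint, let $\eta\in\bbM_k$ be positive definite, and put $G=(T-i\eta)^{-1}$. Then
\[
\Big|N(T)+\frac1\pi\Im\ell(T-i\eta)+\frac1\pi\Re\Tr(\eta G)\Big|\le\Im\Tr(\eta G).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:congr} and Lemma~\ref{lem:inertia}, no term changes when $(T,\eta)$ is replaced by $(\eta^{-1/2}T\eta^{-1/2},I)$. For $\eta=I$, apply the functional calculus to
\[
\Big|\mathbf 1_{\{t\le0\}}-\frac1\pi\Big(\operatorname{arccot}t-\frac t{1+t^2}\Big)\Big|
=\frac2\pi\int_{|t|}^\infty\frac{dy}{(1+y^2)^2}\le\frac1{1+t^2},
\]
where $\operatorname{arccot}t=-\Im\log(t-i)\in(0,\pi)$.
\end{proof}

\section{Rate of convergence and rigidity}\label{sec:rate}

Throughout, we write
\[
\Theta=\kappa\log(2+n/\kappa).
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. Under \textbf{C1} and \textbf{C2}, for all $n,p,k\ge1$ and $\nu\ge0$,
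\[
\bbP\Big(\|F^{\bW}-F_n\|_\infty>(2k)^c\,\frac{\Theta+\nu}{n}\Big)\le e^{-\nu}.
\]
\end{theorem}

\begin{theorem}\label{thm:two}
Suppose that the entries of $\bX$ are independent copies of a fixed random variable with mean $0$ and variance $1$. If $k$ is fixed and $p=O(n)$, then $\bbE\|F^{\bW}-F_n\|_\infty\to0$ as $n\to\infty$, uniformly over all $A_j$ and $\bB$ satisfying \textbf{C1}.
\end{theorem}

To interpret Theorem~\ref{thm:main}, fix $k$, $\kappa$ and $D>0$, and take $\nu=D\log n$. With probability at least $1-n^{-D}$, every interval $\mathcal I$ contains $knF_n(\mathcal I)+O(\log n)$ eigenvalues. In particular, the $i$-th eigenvalue lies between the quantiles of $F_n$ of orders $(i\pm O(\log n))/kn$. On the same event, integration by parts shows that the Stieltjes transforms of $F^{\bW}$ and $F_n$ differ by $O(\log n/(n\Im z))$ for all $z\in\bbC^+$ at once.

For $k=1$, $F_n$ is the law studied by \citet{Li}, with ratio $p/n$ and with the empirical spectral measures of $\bA$ and $\bB$ as inputs. Each atom and each gap found there thus predicts an eigenvalue count to within $O(\log n)$. Theorem~\ref{thm:two} has the moment assumptions of that paper, and it needs neither convergence nor tightness of the spectra of the coefficients. It is proved in Appendix~\ref{app:two}.

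We now prove Theorem~\ref{thm:main}. In the rest of this section, $C,C_0,C_1,C_2$ and the constants in $O(\cdot)$ depend only on $k$ and are bounded by a fixed power of $2k$. The value of $C$ may change between occurrences.

\subsection{Choice of the spectral parameter}

\begin{lemma}\label{lem:scale}
Let $T\in\bbM_k\otimes\frakA$ be self-adjoint with $\Tr\log|T|>-\infty$, and let $0<\delta<1$. There is a positive definite $\eta\in\bbM_k$ such that $\rho=\Im\av{(T-i\eta)^{-1}}$ satisfies
\[
\tfrac12\delta I\preceq\rho^{1/2}\eta\rho^{1/2}\preceq\tfrac32\delta I .
\]
\end{lemma}

\begin{proof}
For $\eta\succ0$, put
\[
f(\eta)=n^{-1}\Re\ell(T-i\eta)-\delta\log\det\eta,\qquad \tilde T=\eta^{-1/2}T\eta^{-1/2}.
\]
We use \eqref{eq:congr}, the inequality $\frac12\log(1+t^2)\ge(1-\delta)\log|t|$, and Theorem~\ref{thm:FK}. They give
\[
f(\eta)=(1-\delta)\log\det\eta+\frac1{2n}\Tr\log(1+\tilde T^2)\ge\frac{1-\delta}{n}\Tr\log|T| .
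\]
So $f$ is bounded below, and $f(\eta)+\frac\delta2\log\tr(\eta+\eta^{-1})$ attains its minimum at some $\eta\succ0$. The gradient of $f$ is $\rho-\delta\eta^{-1}$. At the minimum we therefore have
\[
\eta^{1/2}\rho\eta^{1/2}-\delta I=-\frac\delta2\,\frac{\eta-\eta^{-1}}{\tr(\eta+\eta^{-1})}.
\]
The right side has norm at most $\delta/2$. Finally, $\eta^{1/2}\rho\eta^{1/2}$ and $\rho^{1/2}\eta\rho^{1/2}$ have the same eigenvalues.
\end{proof}

The class \eqref{eq:model} is closed under congruence by elements of $\bbM_k$. In Section~\ref{sec:proofmain}, a congruence by $\rho^{1/2}$ will reduce the theorem to the following situation, in which $L\ge1$:
\begin{equation}\label{eq:normal}
\Re Z=0,\qquad LI\preceq n\Im Z\preceq3LI,\qquad \Im M=I\quad\text{for }M=M(Z).
\end{equation}

\subsection{Adding one observation}

Assume \eqref{eq:normal} and write $w_j=w_j(M)$. By \eqref{eq:imw}, $w_jw_j^*=w_j^*w_j=-\Im w_j$. In particular, $\|w_j\|\le1$. For $0\le j\le p$, define the characteristic
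\[
Z_j=Z-\frac1n\sum_{i>j}w_i,\qquad H_j=n\Im Z_j .
\]
Then $Z_p=Z$ and $H_{j-1}=H_j+w_j^*w_j$. Equation \eqref{eq:master} reads $\av{(\bB-Z_0)^{-1}}=M$. For $k=1$, the map from $Z_0$ to $Z_p$ is the function $h\mapsto x(h)$ by which \citet{Li} describes the support. The last inequality in \eqref{eq:ward}, applied at $Z_0$, gives $H_0\preceq nI$. Hence $LI\preceq H_j\preceq nI$ for all $j$.

The size of step $j$ is measured by
\[
t_j=\|H_j^{-1/2}w_j\|_2^2=\|w_jH_j^{-1/2}\|_2^2,\qquad s_j=\|H_j^{-1}w_j\|_2^2=\|w_jH_j^{-1}\|_2^2 .
\]
We also put $\tilde w_j=H_j^{-1/2}w_jH_j^{-1/2}$.

\begin{lemma}\label{lem:steps}
We have $t_j\le k/L$, $t_j^2\le ks_j$, $\|\tilde w_j\|\le1/L$ and $\|\tilde w_j\|_2^2\le s_j$. Moreover,
\[
\sum_{j=1}^pt_j\le2k\log(n/L),\qquad\sum_{j=1}^ps_j\le2k/L .
\]
\end{lemma}

\begin{proof}
The first and third bounds follow from $\|w_j\|\le1$ and $H_j\succeq LI$. The second and fourth follow from Cauchy--Schwarz, since $t_j=\tr(H_j^{-1}w_j\cdot w_j^*)$ and $\|\tilde w_j\|_2^2=\tr(H_j^{-1}w_j\cdot H_j^{-1}w_j^*)$.

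Let $S=H_j^{-1/2}w_j^*w_jH_j^{-1/2}$, so that $0\preceq S\preceq I$. Both $\log(I+S)$ and $I-(I+S)^{-1}$ dominate $S/2$. Therefore
\[
\log\det H_{j-1}-\log\det H_j\ge t_j/2,\qquad \tr H_j^{-1}-\tr H_{j-1}^{-1}\ge s_j/2 .
\]
Sum over $j$.
\end{proof}

On $\bbM_k$ we use the norms
\[
|X|_j=\|H_j^{1/2}XH_j^{1/2}\|_1,\qquad |X|_{j,2}=\|H_j^{1/2}XH_j^{1/2}\|_2 .
\]
Both are nonincreasing in $j$, and
\begin{equation}\label{eq:norms}
|X|_{j,2}\le|X|_j\le\sqrt k\,|X|_{j,2},\qquad\|X\|\le|X|_j/L,\qquad\|w_jXw_j\|\le t_j|X|_{j,2}.
\end{equation}
The contraction will hold in $|\cdot|_j$. This norm is not smooth, so we follow instead its Moreau envelope
\[
\phi_j(D)=\min_{X\in\bbM_k}\Big\{|D-X|_j+\tfrac12|X|_{j,2}^2\Big\}.
\]
The minimizer $X$ is unique and depends continuously on $D$. Comparison with $X=0$ gives $\frac12|X|_{j,2}^2\le|X|_j$. With \eqref{eq:norms}, we obtain
\begin{equation}\label{eq:phi}
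|X|_{j,2}\le2\sqrt k,\qquad |D|_j-k/2\le\phi_j(D)\le|D|_j .
\end{equation}

\begin{lemma}\label{lem:onestep}
There is a constant $C_1\ge1$ such that the following holds whenever $0<\varepsilon\le1/4$ and $\varepsilon L\ge C_1$. Fix $1\le j\le p$ and a Hermitian $kn\times kn$ matrix $T$. Suppose that $D=\av{(T-Z_{j-1})^{-1}}-M$ satisfies $|D|_{j-1}\le\varepsilon L$. For $\bx\in\bbC^n$, put
\[
T_+=T+n^{-1}A_j\otimes\bx\bx^*,\qquad D_+=\av{(T_+-Z_j)^{-1}}-M .
\]
There are real functions $\xi\ge0$, $v_1$ and $v_2$ of $\bx$, jointly continuous in $(T,\bx)$, with
\[
\bbE\,\xi(\bx_j)^2\le C_1\kappa t_j,\qquad\bbE\,v_i(\bx_j)=0,\qquad|v_i|\le C_1\xi\quad(i=1,2).
\]
Whenever $\xi(\bx)\le1/2$, they satisfy, with $\mathcal E=\xi^2+t_j+\varepsilon^2L^2s_j$,
\begin{gather}
\phi_j(D_+)\le\phi_{j-1}(D)+v_1+C_1\mathcal E,\label{eq:stepphi}\\
\Big|\Im\big\{\ell(T_+-Z_j)-\ell(T-Z_{j-1})-g_j(M)+\tr(Mw_j)\big\}-v_2\Big|\le C_1\mathcal E.\label{eq:steplog}
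\end{gather}
\end{lemma}

\begin{proof}
Drop the index $j$ from $w_j,\tilde w_j,H_j,t_j,s_j$. Put
\[
\eta=H/n,\qquad b=\varepsilon^2L^2s,\qquad G=(T-Z_{j-1})^{-1},\qquad R=(T-Z_j)^{-1}.
\]
The symbol $O_j(a)$ denotes a matrix whose norm $|\cdot|_j$ is $O(a)$. No constant below depends on $\varepsilon$, $L$ or $\kappa$. We use two elementary facts. The partial trace satisfies $\|\av U\|_1\le n^{-1}\|U\|_1$. In any dimension, the traces of $\log(I+U)$ and of $U$ differ by at most $\|U\|_2^2$ when $\|U\|\le1/2$.

\medskip
\emph{Step 1: moving the spectral parameter.}
By \eqref{eq:norms}, $\|D\|\le\varepsilon$, so $\Im\av G\preceq2I$. Since $\eta\preceq\Im Z_{j-1}$, \eqref{eq:ward} bounds $\|G\eta^{1/2}\|_2^2$ and $\|\eta^{1/2}G\|_2^2$ by $2kn$. The resolvent identity is
\[
R-G=n^{-1}GwR=n^{-1}RwG .
\]
It gives $R\eta^{1/2}=G\eta^{1/2}(I+\tilde w\,\eta^{1/2}R\eta^{1/2})$, and the last factor has norm at most $2$. Also $\|\eta^{1/2}R\|_2=\|R\eta^{1/2}\|_2$ by \eqref{eq:ward}. Thus
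\begin{equation}\label{eq:HS}
\|G\eta^{1/2}\|_2,\ \|\eta^{1/2}G\|_2,\ \|R\eta^{1/2}\|_2,\ \|\eta^{1/2}R\|_2\le C\sqrt n,\qquad\|\eta^{-1/2}w\|\le\sqrt{nt}.
\end{equation}
Define $\Gamma(X)=n^{-1}\av{RXR}$ for $X\in\bbM_k$. Then
\begin{equation}\label{eq:Gamma}
|\Gamma(X)|_j\le n^{-1}\|\eta^{1/2}RXR\eta^{1/2}\|_1\le C\|X\| .
\end{equation}
Let $D'=\av R-M$. The same estimate, applied to $n^{-1}\av{RwG}$, gives $|D'-D|_j\le C$. For $C_1$ large, it follows that $|D'|_j\le2\varepsilon L$ and $\|D'\|\le1/2$.

Next, $R-G=n^{-1}RwR-n^{-2}RwRwG$, and
\[
\eta^{1/2}RwRwG\eta^{1/2}=(\eta^{1/2}R\eta^{1/2})(\eta^{-1/2}w)(R\eta^{1/2})(\eta^{-1/2}w)(G\eta^{1/2}).
\]
By \eqref{eq:HS}, this product has trace norm at most $Cn^2t$. Hence
\begin{equation}\label{eq:s1}
D'=D+\Gamma(w)+O_j(t).
\end{equation}
Also $\|Rw/n\|_2\le C\sqrt t$, which is at most $1/2$ for $C_1$ large because $t\le k/L$. Following the segment from $Z_j$ to $Z_{j-1}$, we get
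\begin{equation}\label{eq:l1}
\ell(T-Z_j)-\ell(T-Z_{j-1})=-\Tr\log(I+Rw/n)=-\tr(\av Rw)+O(t).
\end{equation}

\medskip
\emph{Step 2: replacing $M$ by $\av R$.}
Let $w'=w_j(\av R)=w(I+D'w)^{-1}$. Then $\|w'\|\le2$ and $\|\eta^{-1/2}w'\|\le2\sqrt{nt}$. The matrix $\tilde D=H^{1/2}D'H^{1/2}$ satisfies $\|\tilde D\tilde w\|\le1/2$ and $\|\tilde D\tilde w\|_2^2\le4b$. Therefore
\[
H^{-1/2}w'H^{-1/2}=\tilde w(I+\tilde D\tilde w)^{-1}
\]
has norm at most $2\sqrt s$. Two applications of \eqref{eq:w} give $w-w'=wD'w-wD'w'D'w$. By \eqref{eq:norms} and $t\le\sqrt{ks}$,
\[
\|w(D'-D)w\|\le Ct,\qquad\|wD'w'D'w\|\le t\,(2\varepsilon L)^2\cdot2\sqrt s\le Cb .
\]
From \eqref{eq:Gamma} we conclude that
\begin{equation}\label{eq:s2}
\Gamma(w)-\Gamma(w')=\Gamma(wDw)+O_j(t+b).
\end{equation}
Since $D'w$ is similar to $\tilde D\tilde w$, \eqref{eq:g} gives
\begin{equation}\label{eq:l2}
g_j(\av R)=g_j(M)+\tr(D'w)+O(b).
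\end{equation}

\medskip
\emph{Step 3: inserting the vector.}
Let $Y=n^{-1/2}I_k\otimes\bx$. For a $kn\times kn$ matrix $U$, put $[U]=Y^*UY-\av U\in\bbM_k$. Then $[UX]=[U]X$ for $X\in\bbM_k$. When $\bx=\bx_j$, condition \textbf{C2} applied to each block gives
\[
\bbE[U]=0,\qquad\bbE\|[U]\|_2^2\le\kappa n^{-2}\|U\|_2^2 .
\]
With $e_1,\dots,e_k$ the standard basis of $\bbC^k$, define
\[
U_{\alpha\beta}=R\eta^{1/2}e_\beta e_\alpha^*\eta^{1/2}R,\qquad
\xi^2=\|[R]w'\|_2^2+\sum_{\alpha,\beta}\|[U_{\alpha\beta}]w'\|_2^2 .
\]
Both $\|Rw'\|_2$ and $\|U_{\alpha\beta}w'\|_2$ are at most $\|R\eta^{1/2}\|_2\|\eta^{-1/2}w'\|\le Cn\sqrt t$. Hence $\bbE\,\xi(\bx_j)^2\le C\kappa t$. By \eqref{eq:HS} we also have $\|\av{U_{\alpha\beta}}\|\le C$.

Define $V=V(\bx)\in\bbM_k$ by
\[
(H^{1/2}VH^{1/2})_{\alpha\beta}=\tr\big(\av{U_{\alpha\beta}}w'[R]w'-[U_{\alpha\beta}]w'\big).
\]
Then $\bbE V(\bx_j)=0$, and $|V|_j\le C\xi$ for every $\bx$.

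Suppose that $\xi\le1/2$. By the Woodbury formula and \eqref{eq:w},
\[
(T_+-Z_j)^{-1}=R-RY\hat wY^*R,\qquad \hat w=w_j(Y^*RY)=w'(I+[R]w')^{-1}.
\]
The $(\alpha,\beta)$ entry of $H^{1/2}\av{RY\hat wY^*R}H^{1/2}$ is
\begin{align*}
\tr(Y^*U_{\alpha\beta}Y\hat w)
&=\tr\Big(\big(\av{U_{\alpha\beta}}w'+[U_{\alpha\beta}]w'\big)(I+[R]w')^{-1}\Big)\\
&=\tr(\av{U_{\alpha\beta}}w')-(H^{1/2}VH^{1/2})_{\alpha\beta}+O(\xi^2).
\end{align*}
The first term on the last line is the $(\alpha,\beta)$ entry of $H^{1/2}\Gamma(w')H^{1/2}$. Thus $D_+=D'-\Gamma(w')+V+O_j(\xi^2)$. Together with \eqref{eq:s1} and \eqref{eq:s2}, this gives
\begin{equation}\label{eq:rec}
D_+=\mathcal L(D)+V+O_j(\mathcal E),\qquad\text{where }\mathcal L(X)=X+\Gamma(wXw).
\end{equation}

By \eqref{eq:logstep} and \eqref{eq:g},
\[
\ell(T_+-Z_j)-\ell(T-Z_j)=g_j(\av R)+\tr([R]w')+O(\xi^2).
\]
Adding \eqref{eq:l1} and using \eqref{eq:l2} proves \eqref{eq:steplog} with $v_2=\Im\tr([R]w')$.

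\medskip
\emph{Step 4: the contraction.}
We claim that
\begin{equation}\label{eq:contract}
|\mathcal L(X)|_j\le(1+2\varepsilon Ls)\,|X|_{j-1}\qquad\text{for all }X\in\bbM_k .
\end{equation}
By the singular value decomposition of $H_{j-1}^{1/2}XH_{j-1}^{1/2}$, it suffices to take $X=yz^*$ with $y,z\in\bbC^k$. In that case $|X|_i=(y^*H_iy)^{1/2}(z^*H_iz)^{1/2}$ for every $i$. Let $\rho'=\Im\av R$. By \eqref{eq:ward},
\begin{align*}
|\Gamma(wyz^*w)|_j&\le n^{-1}\|\eta^{1/2}R(wy\otimes I_n)\|_2\,\|(z^*w\otimes I_n)R\eta^{1/2}\|_2\\
&=(y^*w^*\rho'wy)^{1/2}(z^*w\rho'w^*z)^{1/2}.
\end{align*}
Cauchy--Schwarz in $\bbR^2$ then yields
\[
|\mathcal L(yz^*)|_j\le\big(y^*(H+w^*\rho'w)y\big)^{1/2}\big(z^*(H+w\rho'w^*)z\big)^{1/2}.
\]
Now $\rho'=I+\Im D'\preceq I+2\varepsilon LH^{-1}$. Both $w^*H^{-1}w$ and $wH^{-1}w^*$ are at most $\|\tilde w\|^2H\preceq sH_{j-1}$. Finally, $H+w^*w=H+ww^*=H_{j-1}$. So both matrices in the last display are at most $(1+2\varepsilon Ls)H_{j-1}$, which proves \eqref{eq:contract}.

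To finish, let $X$ be the minimizer for $\phi_{j-1}(D)$. Then $|D-X|_{j-1}\le\varepsilon L$ and $|X|_{j-1,2}\le2\sqrt k$. By \eqref{eq:contract}, \eqref{eq:Gamma} and \eqref{eq:norms},
\[
|\mathcal L(D-X)|_j\le|D-X|_{j-1}+2b,\qquad|\mathcal L(X)|_{j,2}\le|X|_{j-1,2}+Ct .
\]
Use $\mathcal L(X)+V$ as a competitor in the definition of $\phi_j(D_+)$. By \eqref{eq:rec},
\[
\phi_j(D_+)\le|\mathcal L(D-X)|_j+\tfrac12|\mathcal L(X)+V|_{j,2}^2+C\mathcal E\le\phi_{j-1}(D)+v_1+C\mathcal E .
\]
Here $v_1=\Re\tr\big(H\mathcal L(X)^*HV\big)$. Since $\mathcal L(X)$ does not depend on $\bx$, we have $\bbE v_1(\bx_j)=0$ and $|v_1|\le C\xi$. This proves \eqref{eq:stepphi}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

We first bound the counting function at one point.

\begin{proposition}\label{prop:point}
Under \textbf{C1} and \textbf{C2}, for all $x\in\bbR$ and $\nu\ge0$,
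\[
\bbP\big(|N(\bW-x)-N(\bW\fr-x)|>C(\Theta+\nu)\big)\le4e^{-\nu}.
\]
\end{proposition}

\begin{proof}
Put $\varepsilon=1/(8kC_1)$ and $L=C_0(\Theta+\nu)$. Since $\Theta\ge\kappa/2$, we can take $C_0$ so large that
\[
L\ge\kappa,\qquad\varepsilon L\ge C_1,\qquad4C_1\kappa k/L\le1/2 .
\]
One more condition on $C_0$ appears below. If $2L\ge n$, the difference to be bounded is at most $kn\le2kL$. So assume $2L<n$.

\medskip
\emph{Reduction to \eqref{eq:normal}.}
By Fubini's theorem, $\Tr\log|\bW\fr-x|>-\infty$ for Lebesgue-almost every $x$. Both counting functions are right-continuous, so by Fatou's lemma it suffices to treat such $x$. Apply Lemma~\ref{lem:scale} to $\bW\fr-x$ with $\delta=2L/n$. Replace $\bB$ by $\rho^{1/2}(\bB-x)\rho^{1/2}$ and $A_j$ by $\rho^{1/2}A_j\rho^{1/2}$. By Lemma~\ref{lem:inertia}, the two numbers to be compared become $N(\bW)$ and $N(\bW\fr)$. For the new coefficients, $Z=i\rho^{1/2}\eta\rho^{1/2}$ satisfies \eqref{eq:normal}. Lemma~\ref{lem:steps} gives
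\begin{equation}\label{eq:sums}
\kappa\sum_jt_j\le2k\Theta,\qquad C_1\varepsilon^2L^2\sum_js_j\le\varepsilon L/4 .
\end{equation}

\medskip
\emph{Resampling.}
For each $j$, take a sequence of independent copies of $\bx_j$ that starts with $\bx_j$ itself. Take these sequences independent of each other, and let $\mathcal F_j$ be generated by the first $j$ of them. We construct vectors $\bx_j'$ recursively, and write
\[
T_j=\bB+\frac1n\sum_{i\le j}A_i\otimes\bx_i'(\bx_i')^*,\qquad D_j=\av{(T_j-Z_j)^{-1}}-M .
\]
Note that $D_0=0$. Call step $j$ \emph{active} if $|D_i|_i\le\varepsilon L$ for all $i<j$. This event belongs to $\mathcal F_{j-1}$. At an inactive step, put $\bx_j'=\bx_j$. At an active step, apply Lemma~\ref{lem:onestep} with $T=T_{j-1}$, and let $\bx_j'$ be the first copy with $\xi\le1/2$.

Condition on $\mathcal F_{j-1}$ at an active step. A given copy is rejected with probability at most $4C_1\kappa t_j\le1/2$. So $\bx_j'$ is well defined, and it has the law of $\bx_j$ conditioned on $\xi\le1/2$. Consequently
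\[
\bbE\,\xi(\bx_j')^2\le2C_1\kappa t_j,\qquad
|\bbE\,v_i(\bx_j')|\le2\,\bbE\big(|v_i(\bx_j)|\mathbf 1_{\{\xi(\bx_j)>1/2\}}\big)\le4C_1^2\kappa t_j .
\]

\medskip
\emph{Summation.}
Let $\zeta_j$ be zero at inactive steps. At active steps let it be one of the four variables
\[
(v_1+C_1\xi^2)(\bx_j'),\qquad(\pm v_2+C_1\xi^2)(\bx_j'),\qquad\mathbf 1_{\{\xi(\bx_j)>1/2\}},
\]
with the same choice for all $j$. In each case, for a constant $C_2$,
\[
|\zeta_j|\le C_2,\qquad\bbE(\zeta_j\mid\mathcal F_{j-1})\le C_2\kappa t_j,\qquad\bbE(\zeta_j^2\mid\mathcal F_{j-1})\le C_2^2\kappa t_j .
\]
Since $e^y\le1+y+y^2$ for $|y|\le1$, the process $\exp\sum_{i\le j}(\zeta_i/C_2-2\kappa t_i)$ is a supermartingale. Apply the maximal inequality and \eqref{eq:sums}. With probability at least $1-4e^{-\nu}$, all four choices satisfy
\begin{equation}\label{eq:event}
\max_j\sum_{i\le j}\zeta_i\le C_2(4k\Theta+\nu).
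\end{equation}
We now require $C_0$ to be so large that
\[
k/2+2kC_1\Theta+C_2(4k\Theta+\nu)\le\varepsilon L/2 .
\]

Work on the event \eqref{eq:event}, and suppose that steps $1,\dots,j$ are active. Summing \eqref{eq:stepphi}, and using \eqref{eq:phi} and \eqref{eq:sums}, gives $|D_j|_j\le3\varepsilon L/4$. By induction every step is active, and
\[
|\tr(H_pD_p)|\le|D_p|_p\le L .
\]
Summing \eqref{eq:steplog} and comparing with \eqref{eq:logfree} gives, in the same way,
\[
|\Im\ell(T_p-Z)-\Im\ell(\bW\fr-Z)|\le L .
\]
Apply Lemma~\ref{lem:smooth}, with $\eta=H_p/n$, to both $T_p$ and $\bW\fr$. The two values of $\Tr(\eta G)$ are $\tr(H_p(M+D_p))$ and $\tr(H_pM)$. Also $\Im\tr(H_pM)=\tr H_p\le3kL$. Hence
\[
|N(T_p)-N(\bW\fr)|\le(6k+3)L .
\]
Finally, at most $L$ observations were resampled. So $\bW-T_p$ has rank at most $2kL$, and $|N(\bW)-N(T_p)|\le2kL$.
\end{proof}

To deduce Theorem~\ref{thm:main}, take $J=\lceil n/\kappa\rceil$. Use Proposition~\ref{prop:point} with $\nu+\log(8J)$ in place of $\nu$, and apply Lemma~\ref{lem:uniform}. Since $\log J\le\Theta$, $1/J\le2\Theta/n$ and $\Theta\ge1/2$, the additional terms are absorbed in the constant. \qed

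\section{Polynomials and Fisher-type matrices}\label{sec:poly}

Let the $\bx_j$ satisfy \textbf{C2}. Given finitely many families of real weights $(u_{aj})_{j\le p}$, put
\[
\bS_a=\frac1n\sum_{j=1}^pu_{aj}\bx_j\bx_j^*,\qquad\bS_a\fr=\sum_{j=1}^pu_{aj}\pi_j .
\]
Weights with disjoint supports give independent matrices, and overlapping supports are also allowed. Let $\bB_0,\bB_1,\dots$ be finitely many non-random Hermitian $n\times n$ matrices.

Let $P$ and $Q$ be self-adjoint noncommutative polynomials. Write $\bP,\bQ$ for their values at $(\bS_a,\bB_b)_{a,b}$, and $\bP\fr,\bQ\fr$ for their values at $(\bS_a\fr,\bB_b)_{a,b}$. Let $m$ be one plus the sum of the degrees of the monomials that occur in $P$ or $Q$. For self-adjoint $T\in\frakA$, let $F^T$ be its distribution function under $\tau$. In this section, $c$ is an absolute constant.

\begin{theorem}\label{thm:poly}
Suppose that $\bQ$ is almost surely positive definite and that $\bQ\fr$ is positive and invertible. Let $T=\bQ^{-1/2}\bP\bQ^{-1/2}$, and define $T\fr$ likewise. Then, for $\nu\ge0$,
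\[
\bbP\Big(\|F^{T}-F^{T\fr}\|_\infty>(2m)^c\,\frac{\Theta+\nu}n\Big)\le e^{-\nu}.
\]
In particular, the choice $Q=1$ covers every self-adjoint polynomial $P$.
\end{theorem}

\begin{theorem}\label{thm:local}
Take $Q=1$. For every non-random Hermitian $n\times n$ matrix $U$, every $z\in\bbC^+$ and every $\nu\ge0$,
\[
\bbP\Big(\Big|\frac1n\Tr U(\bP-z)^{-1}-\tau\big(U(\bP\fr-z)^{-1}\big)\Big|>(2m)^c\,\|U\|\,\frac{\Theta+\nu}{n\Im z}\Big)\le e^{-\nu}.
\]
\end{theorem}

\begin{theorem}\label{thm:gauss}
Take $Q=1$. Replace the $\bS_a$ by independent GUE or GOE matrices with off-diagonal variance $1/n$. Replace the $\bS_a\fr$ by standard semicircular elements that are free from each other and from $\bbM_n$. Then the conclusion of Theorem~\ref{thm:poly} holds with $\kappa=2$.
\end{theorem}

None of these bounds depends on the coefficients of $P$ and $Q$, on the weights, or on the matrices $\bB_b$. We give three examples, with $\kappa$ bounded.
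\begin{itemize}
\item[(i)] The regularized covariance matrix of $r$ populations, $\bB_0+\sum_{a\le r}\Sigma_a^{1/2}\bS_a\Sigma_a^{1/2}$, has $m=3r+2$. The covariances $\Sigma_a$ may be singular or unbounded, and they need not commute with each other or with $\bB_0$.
\item[(ii)] A regularized Fisher matrix $\bP\bQ^{-1}$ corresponds to $\bP=\Sigma_1^{1/2}\bS_1\Sigma_1^{1/2}$ and $\bQ=\bB_0+\Sigma_2^{1/2}\bS_2\Sigma_2^{1/2}$, with $\bB_0\succ0$ and nonnegative weights in $\bS_2$.
\item[(iii)] For a fixed self-adjoint polynomial in GUE or GOE matrices alone, $F^{\bP\fr}$ does not depend on $n$. Theorem~\ref{thm:gauss} then gives the rate $O(\log n/n)$ to the limiting law itself.
\end{itemize}
Wigner matrices with non-Gaussian entries are not covered.

\subsection{Proof of Theorem \ref{thm:poly}}

Fix $x\in\bbR$. By Lemma~\ref{lem:inertia}, $nF^T(x)=N(\bP-x\bQ)$, and the same holds in the free model.

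Let $\mathcal V$ consist of the empty word and all suffixes of the monomials of $P$ and $Q$. Then $|\mathcal V|\le m$. Write $P-xQ=\sum_{\omega\in\mathcal V}d_\omega\omega$. Define a $\mathcal V\times\mathcal V$ matrix $J$ by
\[
J_{\omega,\omega}=1,\qquad J_{y\omega,\omega}=-y\quad\text{whenever $y$ is a letter and }y\omega\in\mathcal V,
\]
with all other entries zero. This matrix is unipotent. If $e$ is the basis vector of the empty word, then $J^{-1}e$ is the column $(\omega)_{\omega\in\mathcal V}$. Put
\[
K=\begin{pmatrix}0&J^*\\J&0\end{pmatrix},\qquad v=\begin{pmatrix}-\bar d/2\\e\end{pmatrix},\qquad
\widehat P=\begin{pmatrix}0&v^*\\v&K\end{pmatrix}.
\]
Since $P-xQ$ is self-adjoint,
\[
-v^*K^{-1}v=\tfrac12\big(d^{\mathsf T}J^{-1}e+(d^{\mathsf T}J^{-1}e)^*\big)=P-xQ .
\]
At any self-adjoint values of the letters, $\widehat P$ is therefore congruent to $(P-xQ)\oplus K$. Also $K$ is congruent to $\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$. Lemma~\ref{lem:inertia} gives
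\[
N(\widehat P)=N(P-xQ)+n|\mathcal V|
\]
in both the random and the free model.

The matrix $\widehat P$ is affine in the letters, with Hermitian coefficients of size $k=2|\mathcal V|+1$. Let $E_a$ be the coefficient of $\bS_a$. The two evaluations of $\widehat P$ are then of the form $\bW$ and $\bW\fr$, with $A_j=\sum_au_{aj}E_a$ and a common $\bB$. So Proposition~\ref{prop:point} bounds $n|F^T(x)-F^{T\fr}(x)|$, with a constant that is polynomial in $m$ and independent of $x$. Lemma~\ref{lem:uniform} finishes the proof as in Section~\ref{sec:proofmain}. \qed

\subsection{Proof of Theorem \ref{thm:local}}

We may assume $\|U\|=1$. Let $y=\Im z$. On the disc $|\zeta|<y$, consider the analytic function
\[
h(\zeta)=\ell(\bP-z-\zeta U)-\ell(\bP\fr-z-\zeta U).
\]
The quantity to be bounded is $|h'(0)|/n$. Write $\bP-z-\zeta U=\bP_\zeta-i\bQ_\zeta$, where
\[
\bP_\zeta=\bP-\Re z-(\Re\zeta)U,\qquad\bQ_\zeta=y+(\Im\zeta)U\succ0 .
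\]
Theorem~\ref{thm:poly} applies to this pair, with $U$ as one more letter. Let $\Delta_\zeta$ be the Kolmogorov distance that it bounds. By \eqref{eq:congr},
\[
\Im\ell(\bP_\zeta-i\bQ_\zeta)=-\Tr\operatorname{arccot}\big(\bQ_\zeta^{-1/2}\bP_\zeta\bQ_\zeta^{-1/2}\big),
\]
and likewise in the free model. Integration by parts gives $|\Im h(\zeta)|\le\pi n\Delta_\zeta$.

Let $\bar\Delta$ be the average of $\Delta_\zeta$ over the circle $|\zeta|=y/2$. The first Fourier coefficient of $\Im h$ on this circle is $yh'(0)/4i$. Hence
\[
|h'(0)|\le4\pi n\bar\Delta/y .
\]
Let $C$ be the constant of Theorem~\ref{thm:poly} for $m+1$. That theorem gives $\bbE\exp\{(n\Delta_\zeta/C-\Theta)/2\}\le2$ for each $\zeta$. By Jensen's inequality, the same bound holds for $\bar\Delta$. Markov's inequality completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:gauss}}

Fix $n$, and let $q$ be even. Give each index $a$ its own $q$ standard Gaussian vectors, complex or real, with weights $(-1)^j\sqrt{n/q}$. Then \textbf{C2} holds with $\kappa=2$.

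Let $q\to\infty$. By the central limit theorem, the $\bS_a$ converge in law to independent GUE or GOE matrices. The $l$-th free cumulant of $\bS_a\fr$ is $n^{-1}\sum_ju_{aj}^l$, which tends to $\mathbf 1_{\{l=2\}}$. By freeness, the moments of $\bP\fr$ converge to those of the semicircular model. That model is bounded, so the laws converge weakly.

The Kolmogorov distance is jointly lower semicontinuous under weak convergence, and the bound of Theorem~\ref{thm:poly} does not depend on $q$. The portmanteau theorem transfers the bound to the limit. \qed

\section{Sharpness of the bounds}\label{sec:sharp}

\begin{proposition}\label{prop:sharp}
Let the $\bx_j$ be standard complex Gaussian vectors.
\begin{itemize}
\item[(i)] Take $k=1$ and $\bB=0$. If $\bbP(\|F^{\bW}-F_n\|_\infty>\epsilon_n)\le1/2$ for all $p$ and all real weights, then $\liminf_n n\epsilon_n/\log n\ge1/\pi$.
\item[(ii)] The factor $(2k)^c$ in Theorem~\ref{thm:main} cannot be replaced by one that is $o(k/\log k)$.
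\end{itemize}
\end{proposition}

\begin{proof}
(i) The proof of Theorem~\ref{thm:gauss} transfers the assumed bound to the Kolmogorov distance between the empirical distribution of a GUE matrix and the semicircle law. \citet{CFLW} proved that $n/\log n$ times this distance converges in probability to $1/\pi$.

(ii) Take $k=p=n$ and $A_j=I$, and let $\bB$ be the flip $y\otimes z\mapsto z\otimes y$. Let $\lambda_a$ and $y_a$ be the eigenvalues and orthonormal eigenvectors of $n^{-1}\bX^*\bX$. For $a\ne b$, the matrix $\bW$ acts on the span of $y_a\otimes y_b$ and $y_b\otimes y_a$ as $\left(\begin{smallmatrix}\lambda_b&1\\1&\lambda_a\end{smallmatrix}\right)$. This block has an eigenvalue of at least $1+\min(\lambda_a,\lambda_b)$. By the Mar\v{c}enko--Pastur theorem, with probability tending to one, a fixed positive proportion of the eigenvalues of $\bW$ exceeds $4.8$.

On the other hand, $\bB^2=I$ and $\av{\bB}=I/n$. By uniqueness, $M(zI)$ is therefore scalar and solves the equation for $k=1$, with ratio $1$, unit weights and the spectral measure of $\bB$. That measure tends to $(\delta_{-1}+\delta_1)/2$. For the limiting law, the function of \citet[Theorem 4.1]{Li} is
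\[
x(h)=h+1+\frac h{h^2-h-1}.
\]
That theorem places $x(h)$ outside the support whenever $h\ge3$ and $x'(h)>0$. We have $x'>0$ on $[3,\infty)$ and $x(3)=4.6$. Hence $F_n(4.8)\to1$, and $\|F^{\bW}-F_n\|_\infty$ stays bounded away from zero with probability tending to one. A factor $o(k/\log k)$ would force it to tend to zero in probability.
\end{proof}

\appendix
\section{Technical lemmas}\label{app:tech}

\begin{theorem}[{\citealp[Chapters 9 and 10]{MiS}}]\label{thm:R}
If $\frakA_i$ are free subalgebras of $\frakA$, then the algebras $\bbM_k\otimes\frakA_i$ are free over $\bbM_k$. If $a\in\frakA$ has free cumulants $c_l$, then the $\bbM_k$-valued $R$-transform of $A\otimes a$ is $X\mapsto\sum_{l\ge1}c_lA(XA)^{l-1}$. Write $\mathcal G_T(Z)=\av{(Z-T)^{-1}}$. If $T_1$ and $T_2$ are free over $\bbM_k$, then their $R$-transforms add, and for small $\|Z^{-1}\|$,
\[
\mathcal G_{T_1+T_2}(Z)=\mathcal G_{T_1}\big(Z-\mathcal R_{T_2}(\mathcal G_{T_1+T_2}(Z))\big).
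\]
\end{theorem}

\begin{theorem}[\citealp{FK}]\label{thm:FK}
For $S,T\in\bbM_k\otimes\frakA$, we have $\Tr\log|ST|=\Tr\log|S|+\Tr\log|T|$ in $[-\infty,\infty)$.
\end{theorem}

The next statement is Sylvester's law of inertia in a finite von Neumann algebra.

\begin{lemma}\label{lem:inertia}
If $T\in\bbM_k\otimes\frakA$ is self-adjoint and $S\in\bbM_k\otimes\frakA$ is invertible, then $N(S^*TS)=N(T)$.
\end{lemma}

\begin{proof}
Let $e=\mathbf 1_{(-\infty,0]}(T)$, and let $e'$ be the range projection of $S^{-1}e$. The projections $e$ and $e'$ are equivalent, so $\Tr e'=N(T)$. The form of $S^*TS$ is nonpositive on the range of $e'$. Hence $e'\wedge\mathbf 1_{(0,\infty)}(S^*TS)=0$, which gives $\Tr e'\le N(S^*TS)$. The reverse inequality follows by symmetry.
\end{proof}

\begin{lemma}\label{lem:uniform}
Let $\widehat F$ be a random distribution function and $F$ a non-random one. Suppose that $\bbP(|\widehat F(x)-F(x)|>\epsilon)\le q$ for every $x$. Then, for every integer $J\ge1$,
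\[
\bbP\big(\|\widehat F-F\|_\infty>\epsilon+1/J\big)\le2Jq .
\]
\end{lemma}

\begin{proof}
By Fatou's lemma, the hypothesis also holds for left limits. Apply both forms at the points $\inf\{x:F(x)\ge i/J\}$, $1\le i<J$, and use monotonicity on the complementary intervals.
\end{proof}

\section{Proof of Theorem \ref{thm:two}}\label{app:two}

We can write
\[
\bW=\bB+n^{-1}(I_k\otimes\bX)^*\Big(\sum_jA_j\otimes e_je_j^*\Big)(I_k\otimes\bX).
\]
So a change of $\bX$ of rank $q$ changes $F^{\bW}$ by at most $2q/n$, whatever the coefficients are. It suffices to modify $\bX$ by a matrix of expected rank $o(n)$ so that \textbf{C2} holds with $\kappa=o(n)$. Then $\Theta/n\to0$, and Theorem~\ref{thm:main} applies.

Since $y^2\bbP(|X_{11}|>y)\to0$, we can choose $\epsilon_n\to0$ such that $\epsilon_n\sqrt n\to\infty$ and $n\bbP(|X_{11}|>\epsilon_n\sqrt n)\to0$. Replace every entry of modulus larger than $\epsilon_n\sqrt n$ by zero, and then subtract the common mean. The expected rank of this change is $o(n)$. The new entries have variance $1-\theta_n$ with $0\le\theta_n\to0$, and fourth moment at most $4\epsilon_n^2n$.

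Next, multiply each row by an independent scalar $\chi$ that equals $\sqrt2$ with probability $\theta_n/(1-\theta_n)$ and equals $1$ otherwise. This changes $o(n)$ rows on average and makes the rows isotropic. If $\hat\bx$ is a truncated and centered vector, then
\[
\operatorname{Var}(\chi^2\hat\bx^*T\hat\bx)\le4\operatorname{Var}(\hat\bx^*T\hat\bx)+\operatorname{Var}(\chi^2)\,|\Tr T|^2
\le\Big(16\epsilon_n^2n+8+\frac{\theta_nn}{1-\theta_n}\Big)\Tr T^*T .
\]
Thus \textbf{C2}, which does not require independent coordinates, holds with $\kappa=o(n)$. \qed

\end{document}
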